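# When Is Warehouse Assortment Selection Easy? A Sharp Threshold Under Random Single-Item Demand

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A warehouse stocks $K$ of $N$ products and pays for the orders it cannot fill completely. Li, Lin and Liu (2024) proved this problem NP-hard. They also found that a solver handles real fill rate instances in seconds and that stocking by popularity is nearly optimal. We locate the boundary between easy and hard instances in a semi-random model.

**Methodology:** Multi-item demand is arbitrary and the fulfillment cost is submodular. Single-item demands are independent, with bounded unimodal densities. Let $\rho$ bound the ratio of each product's total interaction with other products to the dispersion of its single-item demand. For equal dispersions, we prove that $\rho=1$ is a sharp computational threshold.

- For fixed $\rho<1$, with high probability, one polynomial-time ranking matches the optimum at every capacity using $O(\log N)$ extra slots.
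- For fixed $\rho>1$, no polynomial-time algorithm can guarantee this even with $N^{1-\varepsilon}$ extra slots, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- Suppose also that a constant fraction of the products are bought only alone, with densities bounded below over the range of marginal values. Then the same threshold separates exact polynomial-time solution, with high probability, from NP-hardness.

**Managerial implications:** In this model, stocking by popularity loses in expectation at most $\rho^2$ times the expected saving from stocking everything, and the order $\rho^2$ is attained. For $\rho<1$ and equal dispersions, an adjusted ranking reduces the loss in fill rate to $O(\log N/N)$ with high probability.

**Key words:** warehouse assortment selection, submodular functions, smoothed analysis, computational threshold

## 1. Introduction

A local warehouse earns the full benefit of an order only when it holds every product in that order. Products that are bought together are therefore complements, and choosing an assortment of limited size contains the densest $k$-subgraph problem.

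Li et al. (2024) established this hardness, but their case study showed little trace of it. Their mixed integer linear program (MILP) solved fill rate instances with about 5,000 products in a few seconds. Their marginal choice indexing (MCI) policy, which stocks the most frequently ordered products, reached at least 95% of the optimal in-sample fill rate at every local center.

Their main sufficient condition for the optimality of MCI requires one ranking of the products to order the probabilities of all comparable baskets. Two weak sellers that are often bought together can violate it. The condition also says nothing about the speed of the MILP.

We start from another feature of their data: about 77% of the orders contain one product. Variation in single-item demand tends to separate products, while joint purchases tie them together. We ask how much variation makes the problem easy, whatever the joint purchases are. We let an adversary fix the multi-item orders and then draw the single-item demands independently from bounded unimodal densities. A *coupling ratio* $\rho$, defined in Section 3, compares the two effects. Our contributions are as follows, stated here for products with equal dispersions.

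First, for every fixed $\rho>1$, fill rate maximization remains NP-hard under randomized reductions. This holds for orders of size at most two, even with $N^{1-\varepsilon}$ extra slots (Theorem 1).

Second, for every fixed $\rho<1$, products enter the Lagrangian solution in groups of size $O(\log N)$, with high probability (Theorem 2). One ranking therefore matches the optimum at all capacities with $O(\log N)$ extra slots. This is our main technical result. It holds for every monotone submodular cost, with no bound on order sizes or on the number of products with which a product interacts.

Third, suppose also that linearly many products are bought only alone and that their densities are bounded below around the shadow price of capacity. For $\rho<1$, the exact optimum is then found in polynomial time with high probability, and ordinary branch-and-bound on the fill rate MILP has polynomial size (Theorem 3). Our hard instances satisfy the same additional condition, so the threshold for exact solution in this class is also one.

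Finally, the expected loss of MCI is at most quadratic in $\rho$, and this order is tight for $\rho<1$ (Theorem 4).

Section 2 reviews related work and Section 3 gives the model. Section 4 establishes the threshold, Section 5 treats MCI, and Section 6 concludes. Proofs are in Section EC.1.

## 2. Literature Review

### 2.1. Warehouse Assortment Selection

Catalán and Fisher (2012) study order splitting across warehouses, and Wu et al. (2019) study the fill rate of one warehouse. Li et al. (2024) give exact methods for non-overlapping orders, linear splitting costs and dominant demand. Jehl (2020) applies parametric minimum cuts to the fill rate problem.

Shen et al. (2025) show that the approximation ratio of MCI is at least the smallest share of single-item orders among the products it selects. The resulting loss bound is of first order in multi-item demand. To our knowledge, no earlier guarantee permits an arbitrary pattern of multi-item orders carrying a constant share of demand and gives a loss that vanishes as the catalog grows.

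### 2.2. Submodular Optimization and Random Inputs

**Cardinality constraints.** Submodular minimization with a cardinality lower bound has no constant-factor approximation from polynomially many value queries (Svitkina and Fleischer 2011). Nagano et al. (2011) observe that the decomposition of Fujishige (1980) solves it at certain cardinalities. We use their chain of solutions. What is new is the bound on the distance between consecutive members of the chain.

**Random integer programs.** Our density bounds follow the smoothed model of Beier and Vöcking (2006). Lueker (1982) and Dyer and Frieze (1989) bound the integrality gaps of random linear integer programs with a fixed number of constraints. Goldberg and Marchetti-Spaccamela (1984) and Dey et al. (2023) turn such bounds into running times for enumeration and branch-and-bound. We borrow that last step. Their gap and counting estimates do not apply here, because our objective contains adversarial interactions.

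**Phase transitions.** The closest algorithmic work is Gamarnik et al. (2014). They use correlation decay to approximate random pairwise objectives on bounded-degree graphs, without a cardinality constraint. Their conditions for tractability and hardness do not meet. Our induction, which fixes one variable at a time, is inspired by their recursion and that of Weitz (2006). Matching thresholds are known for counting problems (Weitz 2006, Sly 2010).

For orders of size two, our Lagrangian problem is a random-field Ising model at zero temperature. The branching picture of its avalanches is familiar in mean-field physics (Sethna et al. 1993, Monthus and Garel 2011). We prove a bound of this kind for global optima of arbitrary supermodular functions.

## 3. Model Setting

Let $\mathcal N=\{1,\dots,N\}$. Orders $T\subseteq\mathcal N$ arrive at rates $\pi(T)\ge0$. Normalizing the rates to probabilities does not change the optimal assortment. We write $x(S)=\sum_{i\in S}x_i$, and we use $S+i$ and $S-i$ for adding and removing a product.

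Following Li et al. (2024), let $G\ge0$ satisfy $G(\emptyset)=0$. Under assortment $S$, order $T$ incurs one of two costs:

- the *type-I* cost $G(T)\mathbb I(T\not\subseteq S)$;
- the *type-II* cost $G(T\setminus S)$, for which we assume that $G$ is increasing and submodular.

In both cases the total cost $f(S)$ is decreasing and submodular (their Proposition 1 and Theorem 1). Thus the saving $W(S)=f(\emptyset)-f(S)$ is increasing and supermodular, and the problem is

$$\mathrm{OPT}(K)=\max_{|S|\le K}W(S)=\max_{|S|=K}W(S).$$

Order fill rate maximization (OFRM) is the case in which $G(T)=1$ for all nonempty $T$. The fill rate is then $W(S)/W(\mathcal N)$. For type-I costs, the MILP of Li et al. (2024) is

$$\max\Big\{\sum_T\pi(T)G(T)\zeta_T:\ \sum_i\xi_i=K,\quad 0\le\zeta_T\le\xi_i\ \ (i\in T),\quad \xi\in\{0,1\}^N\Big\}.\tag{1}$$

### 3.1. The Coupling Ratio

Write $W(S)=h(S)+g(S)$. Here $h_i=\pi(\{i\})G(\{i\})$ is the saving on single-item orders for product $i$, and $g$ is the saving on multi-item orders. Put $A_{ii}=0$ and, for $i\ne j$,

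$$A_{ij}=\max_{S\subseteq\mathcal N\setminus\{i,j\}}\big[g(S+i+j)-g(S+i)-g(S+j)+g(S)\big].$$

For (OFRM), $A_{ij}$ is the rate of orders that contain both $i$ and $j$.

**Definition 1.** An instance is *$\rho$-coupled*, with *dispersions* $\sigma_1,\dots,\sigma_N>0$, if:

(i) $g$ is fixed, and $h_1,\dots,h_N$ are independent and nonnegative;

(ii) each $h_i$ has a unimodal density $p_i\le1/\sigma_i$;

(iii) $\sum_jA_{ij}\le\rho\,\sigma_i$ for every $i$.

Unimodal means that every set $\{p_i>y\}$ is an interval. One may take $\sigma_i$ to be the width of a uniform distribution or the mean of an exponential one. We choose units so that $\max_i\sigma_i=1$, and we write $\sigma_{\min}=\min_i\sigma_i$.

The planner observes $h$ before choosing. Our algorithms' running times count arithmetic operations and evaluations of $W$. The hardness result concerns ordinary randomized algorithms with access to the binary digits of $h$.

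Let $b_i=g(\{i\})$ and $d_i=g(\mathcal N)-g(\mathcal N-i)-b_i$. For $i\notin S$,

$$b_i\le g(S+i)-g(S)\le b_i+d_i,\qquad d_i\le\sum_jA_{ij}\le\rho\sigma_i.\tag{2}$$

Apart from the statements about (1), our positive results use only that $g$ is increasing and supermodular with $g(\emptyset)=0$.

### 3.2. Blocks and the Adjusted Index

Suppose each slot is rented at price $\lambda$. We use the following standard facts (Fujishige 1980, Nagano et al. 2011). There are prices $\lambda_1>\dots>\lambda_q$ and sets

$$\emptyset=Y_0\subsetneq Y_1\subsetneq\dots\subsetneq Y_q=\mathcal N$$

such that $Y_t$ maximizes $W(S)-\lambda|S|$ for $\lambda_{t+1}\le\lambda\le\lambda_t$. It is the unique maximizer in the interior of this range. Here $\lambda_0=\infty$ and $\lambda_{q+1}=-\infty$. The chain can be computed with $O(N)$ submodular minimizations.

We call $B_t=Y_t\setminus Y_{t-1}$ a *block*. The *adjusted index* of $i\in B_t$ is $\ell_i=\lambda_t$. It satisfies

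$$W(S)\le\ell(S)\ \text{ for all }S,\qquad W(Y_t)=\ell(Y_t)\ \text{ for all }t.\tag{3}$$

For $|Y_{t-1}|<K\le|Y_t|$, define the *cutoff* $\lambda(K)=\lambda_t$ and the upper bound

$$U(K)=W(Y_{t-1})+\lambda_t\,(K-|Y_{t-1}|)\ \ge\ \mathrm{OPT}(K).$$

The *adjusted ranking* lists the blocks in order. Within $B_t$, it lists products in decreasing order of $W(Y_{t-1}+i)$. Let $S_K$ consist of its first $K$ products. This set is optimal whenever $K$ falls at the end of a block. In the worst case, however, the whole catalog is one block.

## 4. Problem Solving

### 4.1. Computational Complexity Above the Threshold

An example shows where the value one comes from.

**Example 1.** Let every $h_i$ be uniform on $[0,1]$, and let every pair be ordered at rate $a/N$. The best assortment containing a fraction $x$ of the products saves

$$N\big(x+\tfrac{a-1}{2}x^2\big)+o(N).$$

The leading term is concave for $a<1$ and convex for $a>1$. In the convex case, the products behave like one indivisible item. □

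We use such groups as the vertices of a clique instance. Call a product *stand-alone* if it appears in no multi-item order.

**Theorem 1.** *Fix $\rho>1$ and $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no randomized polynomial-time algorithm that, on every $\rho$-coupled instance of (OFRM), returns with probability at least $2/3$ a set $S$ satisfying*

$$|S|\le K+N^{1-\varepsilon}\quad\text{and}\quad W(S)\ge\mathrm{OPT}(K)-N^{1-\varepsilon}.$$

*The probability is over $h$ and the algorithm. The statement holds even when all $\sigma_i=1$, orders have size at most two, all cutoffs lie in $[0,3]$, and half of the products are stand-alone with $h_i$ uniform on $[0,3]$.*

### 4.2. Logarithmic Blocks Below the Threshold

We now show that no pattern of orders creates large blocks before Example 1 does. For $0<\rho<1$, put

$$\theta=1/\rho-1,\qquad\gamma=\rho-1-\ln\rho>0.$$

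For $V\subseteq\mathcal N$, let $\mathcal G(V)$ be the convex set of nonrandom functions on $2^V$ whose second differences in each pair $i,j$ lie in $[0,A_{ij}]$. For $u\in\mathcal G(V)$, let $X(u)$ maximize $h(S)+u(S)$ over $S\subseteq V$. The maximizer is almost surely unique.

Write $u\preceq v$ if $v-u$ is increasing. In that case, let $c_k$ be the largest marginal value of product $k$ under $v-u$, and put $\|v-u\|=\sum_{k\in V}c_k$.

**Proposition 1.** *In a $\rho$-coupled instance with $0<\rho<1$, let $u\preceq v$ belong to $\mathcal G(V)$. Then $X(u)\subseteq X(v)$ almost surely, and*

$$\mathbb E\exp\big(\gamma\,\sigma(X(v)\setminus X(u))\big)\le\exp\big(\theta\|v-u\|\big).$$

Informally, stocking product $k$ draws in product $j$ with probability at most $A_{jk}/\sigma_j$, which suggests a subcritical branching process. This picture is not a proof. A group can enter the optimum although none of its members would enter alone, and conditioning on the optimum destroys independence. The proof charges each entering group fractionally to its members. It then fixes the charged member, which removes that member's random value from the remaining problem.

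**Theorem 2.** *In a $\rho$-coupled instance with $0<\rho<1$, for every $x\ge0$,*

$$\mathbb P\Big(\max_t\sigma(B_t)>x\Big)\le\frac{2N}{\rho}\,e^{-\gamma x}.$$

For equal dispersions, $\sigma(B_t)=|B_t|$. The largest block then has at most $(1+o(1))\gamma^{-1}\ln N$ products with high probability. The same constant governs the largest component of a random graph with average degree $\rho$ (Erdős and Rényi 1960).

**Corollary 1.** *In a $\rho$-coupled instance with $0<\rho<1$, let $s=\gamma^{-1}\ln(2N^2/\rho)$. With probability at least $1-1/N$, the following hold for all $K$ simultaneously:*

*(i) some prefix of the adjusted ranking has fewer than $K+s/\sigma_{\min}$ products and saves at least $\mathrm{OPT}(K)$;*

*(ii) $W(S_K)\ge U(K)-\rho s/2$.*

For equal dispersions, Theorem 1 and Corollary 1 give the threshold. As $\rho$ crosses one, the extra capacity that an efficient algorithm needs jumps from $O(\log N)$ to more than $N^{1-\varepsilon}$. So does its additive loss at capacity $K$.

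In this case each $h_i$ also stochastically dominates a uniform variable on $[0,1]$, so $W(\mathcal N)\ge N/4$ with high probability. For $\rho<1$, the adjusted ranking therefore loses $O(\log N/N)$ in fill rate.

### 4.3. Exact Solution and the MILP

Fix $K$, let $\lambda=\lambda(K)=\lambda_t$, and define the reduced cost

$$R(S)=\sum_{i\in S\triangle Y_t}|\ell_i-\lambda|.$$

By (3), every set $S$ satisfies

$$W(S)+\lambda(K-|S|)\le U(K)-R(S).\tag{4}$$

Our algorithm lists the subsets of $\mathcal N$ in nondecreasing order of $R$. This takes polynomial time per subset (Lawler 1972). It records the best saving $W^*$ among the listed sets of size $K$, and it stops once $R(S)>U(K)-W^*$ or the list is exhausted. By (4), its answer is always optimal.

**Theorem 3.** *Fix $\rho\in(0,1)$ and $\alpha\in(0,1]$, and consider $\rho$-coupled instances with $\sigma_{\min}\ge\alpha$. Each statement below holds with probability $1-O(1/N)$, with constants depending only on $\rho$ and $\alpha$.*

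*(i) For all $K$, the algorithm runs in time $\exp(O(\sqrt{N\log N}))$.*

*(ii) Let $\Lambda$ be a fixed interval of length at least $\alpha$ on which the densities of the stand-alone products sum to at least $\alpha N$. For all $K$ with $\lambda(K)\in\Lambda$, we have $U(K)-\mathrm{OPT}(K)=O(\log^2N/N)$, and the algorithm runs in time $N^{O(1)}$.*

*For type-I costs, the same bounds hold for the number of nodes in branch-and-bound on (1), with best-bound node selection and any rule for branching on fractional $\xi_i$.*

The instances of Theorem 1 satisfy the additional conditions of part (ii), with $\alpha=1/6$ and $\Lambda=[0,3]$. Within this class, exact solution is thus polynomial with high probability for $\rho<1$ and NP-hard for $\rho>1$.

Some additional condition is needed for the gap bound in part (ii).

**Example 2.** Split the products into disjoint pairs, each ordered at rate $\rho$, and let every $h_i$ be uniform on $[0,1]$. Pairs with $h_i+h_j<\rho$ form blocks with cutoff below $\rho$. If $K$ is odd, every set of size $K$ splits a pair. Adding the missing partner raises $W(S)-\lambda|S|$ by at least $\rho-\lambda$. Hence $U(K)-\mathrm{OPT}(K)\ge\rho-\lambda(K)$. □

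## 5. The Marginal Choice Indexing Policy

Let $\omega_i=W(\mathcal N)-W(\mathcal N-i)=h_i+b_i+d_i$, and let $M_K$ contain the $K$ products with the largest $\omega_i$. For (OFRM), $\omega_i$ is the rate of orders containing $i$, so $M_K$ is the MCI assortment. For other costs, it is a cost-weighted version.

**Theorem 4.** *For every $\rho$-coupled instance and every $K$,*

$$\mathbb E\big[\mathrm{OPT}(K)-W(M_K)\big]\le\sum_i\frac{d_i^2}{2\sigma_i}\le\frac{\rho^2}{2}\,\sigma(\mathcal N)\le\rho^2\,\mathbb EW(\mathcal N).$$

*For each $\rho\in(0,1)$, there are $\rho$-coupled instances of (OFRM), with all $\sigma_i=1$ and $K=N/3$, on which the left side is at least $(\rho^2/12-o(1))N$.*

Popularity can overstate the value of product $i$ by at most $d_i$. This matters only when the product lies within $d_i$ of the selection boundary, which has probability at most $d_i/\sigma_i$. The loss is therefore of second order. It can still be a constant fraction of the total saving, whereas the fraction lost by the adjusted ranking vanishes when $\rho<1$ and dispersions are equal.

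## 6. Conclusion and Future Research Directions

With independent, equally dispersed single-item demands, warehouse assortment selection changes complexity at coupling ratio one. Below this value, one ranking is within logarithmically many slots of optimal for any pattern of multi-item orders. Above it, the problem is NP-hard even with $N^{1-\varepsilon}$ extra slots.

As a rough illustration, suppose single-item demands are exponential, so that each dispersion equals the mean. The order-size shares in Table 1 of Li et al. (2024), with the last class counted as size four, suggest an aggregate ratio of

$$\frac{2(22.98)+6(0.19)+12(0.04)}{76.79}\approx0.62.$$

This is only an average. Definition 1 constrains every product, and the published tables do not allow that condition to be checked.

Three questions remain open: the behavior at $\rho=1$, exact polynomial-time solution for $\rho<1$ without stand-alone products, and the extension to several warehouses.

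# Electronic Companion

## EC.1. Proofs of Statements

### Proof of Theorem 1

We reduce from the problem of deciding whether a graph $H$ on $n$ vertices has a clique of size $\kappa$, where $2\le\kappa\le n$. We may assume that $n$ is large.

*Construction.* Fix a rational $a$ with $1<a<\min\{\rho,2\}$. Put $\bar\lambda=(1+a)/2$ and $\bar y=1-\bar\lambda/3$. Let $m=Dn^C$, where $D$ is the denominator of $\bar y$ and $C=\lceil\max\{16,6/\varepsilon\}\rceil$.

- Each vertex becomes a cluster of $m$ products, with $h_i$ uniform on $[0,1]$.
- Each pair within a cluster is ordered at rate $a/m$.
- Each pair from two adjacent clusters is ordered at rate $n^{-4}/m$.
- There are $nm$ further stand-alone products, with $h_i$ uniform on $[0,3]$.

Thus $N=2nm$. Set $K=m(\kappa+n\bar y)$, which is an integer. For large $n$,

$$\sum_jA_{ij}\le a+n^{-3}\le\min\{\rho,2\}.$$

The instance is therefore $\rho$-coupled with all $\sigma_i=1$. All marginal values of $W$, and hence all cutoffs, lie in $[0,3]$.

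*The value of an assortment.* Consider assortments that contain a fraction $x_v$ of cluster $v$ and a fraction $y$ of the stand-alone products. The best one takes the largest values of $h_i$ in each group.

By the Dvoretzky–Kiefer–Wolfowitz inequality, all $n+1$ empirical distribution functions are uniformly within $m^{-1/3}$ of the true ones, except with probability at most $2(n+1)e^{-2m^{1/3}}$. On this event, uniformly in $(x,y)$, the best saving is $m\Psi+O(nm^{2/3})$, where

$$\Psi=\sum_v\Big(x_v+\frac{a-1}{2}x_v^2\Big)+n^{-4}\sum_{vv'\in E(H)}x_vx_{v'}+3n\Big(y-\frac{y^2}{2}\Big).$$

The error is $o(mn^{-4})$ because $C\ge16$.

An assortment of size $K$ has $n(y-\bar y)=\kappa-\sum_vx_v$. Put $\Psi_0=\bar\lambda\kappa+3n(\bar y-\bar y^2/2)$. Since $3(1-\bar y)=\bar\lambda$, substitution gives

$$\Psi-\Psi_0=n^{-4}\sum_{vv'\in E(H)}x_vx_{v'}-\frac{a-1}{2}\sum_vx_v(1-x_v)-\frac{3}{2n}\Big(\sum_vx_v-\kappa\Big)^2.$$

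*The two cases.* If $H$ has a $\kappa$-clique, its indicator vector gives $\Psi-\Psi_0=n^{-4}\binom\kappa2$.

Suppose that $H$ has none. Let $Q=\{v:x_v\ge1/2\}$, let $e(Q)$ count its edges, and put $z=\sum_v\min\{x_v,1-x_v\}$. Then

$$\sum_vx_v(1-x_v)\ge z/2,\qquad\sum_{vv'\in E(H)}x_vx_{v'}\le e(Q)+nz.$$

Once $n^{-3}\le(a-1)/8$, it follows that

$$\Psi-\Psi_0\le n^{-4}e(Q)-\frac{a-1}{8}z-\frac3{2n}\Big(\sum_vx_v-\kappa\Big)^2.$$

If $|Q|=\kappa$, the right side is at most $n^{-4}\big(\binom\kappa2-1\big)$. Otherwise, $z\ge1/2$ or $|\sum_vx_v-\kappa|\ge1/2$. The right side is then at most $n^{-2}-\min\{(a-1)/16,\,3/(8n)\}$, which is negative. The optimal values in the two cases are therefore separated by $(1-o(1))mn^{-4}$.

*The decision.* Sample $h$ and run the supposed algorithm. Removing a product costs at most 3, so a successful output satisfies

$$|W(S)-\mathrm{OPT}(K)|\le3N^{1-\varepsilon}\le6mn^{-5}.$$

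Comparing $W(S)$ with $m\big[\Psi_0+n^{-4}\big(\binom\kappa2-\frac12\big)\big]$ decides the clique instance with probability at least $2/3-o(1)$. Only polynomially many digits of $h$ need to be sampled. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. □

### Proof of Proposition 1

*Monotonicity.* We recall the argument of Topkis (1978). By supermodularity and the optimality of $X(u)$, the set $X(u)\cup X(v)$ is at least as good as $X(v)$ for $h+u$. Since $v-u$ is increasing, it is also at least as good for $h+v$. Uniqueness gives $X(u)\subseteq X(v)$.

*Fixing a product.* For $k\in V$ and $S\subseteq V-k$, define $u^{-k}(S)=u(S)$ and $u^{+k}(S)=u(S+k)$. Both functions lie in $\mathcal G(V-k)$. We have

$$v^{+k}-u^{-k}=(v^{+k}-v^{-k})+(v^{-k}-u^{-k}),$$

and the marginal value of $j$ in the first term lies in $[0,A_{jk}]$. Hence

$$u^{-k}\preceq v^{+k},\qquad\|v^{+k}-u^{-k}\|\le\rho\sigma_k+\|v-u\|.\tag{EC.1}$$

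The next lemma is the fractional charging step.

**Lemma EC.1.** *Let $u\preceq v$ belong to $\mathcal G(V)$, let $J=X(v)\setminus X(u)$, and let $Z\ge0$ be a random variable. For each $k\in V$, let $Z_k\ge0$ be a function of $(h_j)_{j\ne k}$, and let $I_k$ be a fixed interval. Suppose that, almost surely, $Z=Z_k$ and $h_k\in I_k$ whenever $k\in J$. Then*

$$\mathbb E\big[Z\,\mathbb I(J\ne\emptyset)\big]\le\sum_{k\in V}c_k\,\Big(\sup_{I_k}p_k\Big)\,\mathbb EZ_k.$$

*Proof.* Put $X'=X(u^{-k})$, $X''=X(v^{+k})+k$ and $J_k=X''\setminus X'$. These sets do not depend on $h_k$, and $X'\subseteq X''$ by (EC.1).

If $k\in J$, then $X(u)=X'$, $X(v)=X''$ and $J=J_k$. The optimality of these two sets gives

$$h(J_k)+u(X'')-u(X')<0<h(J_k)+v(X'')-v(X').$$

The outer expressions differ by $(v-u)(X'')-(v-u)(X')\le c(J_k)$. Thus $k\in J$ implies $c(J_k)>0$. Given the other values, it also confines $h_k$ to an interval of length at most $c(J_k)$. Therefore

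$$\mathbb P\big(k\in J\mid(h_j)_{j\ne k}\big)\le c(J_k)\sup_{I_k}p_k.$$

On the other hand, almost surely,

$$Z\,\mathbb I(J\ne\emptyset)=\sum_{k:\,c(J_k)>0}\mathbb I(k\in J)\,\frac{c_k}{c(J_k)}\,Z_k.$$

Taking the expectation of the $k$th term over $h_k$ first proves the lemma. □

*The induction.* By continuity, it suffices to prove the proposition with an arbitrary $\gamma'\in(0,\gamma)$ in place of $\gamma$. Define

$$F(u,w)=\exp\big(\gamma'\sigma(X(w)\setminus X(u))\big).$$

We prove a stronger claim by induction on $|V|$. If $u\preceq v\preceq w$ belong to $\mathcal G(V)$, with $\|v-u\|\le x$ and $\|w-v\|\le y$, then

$$\mathbb E\big[F(u,w)-F(v,w)\big]\le e^{\theta y}\big(e^{\theta x}-1\big).\tag{EC.2}$$

Taking $w=v$ and $y=0$ gives $\mathbb EF(u,v)\le e^{\theta x}$, as required. The claim is trivial for $V=\emptyset$.

Note that $\gamma+\theta\rho=\ln(1+\theta)$. Also $(1+\theta)^{\sigma_k}\le1+\theta\sigma_k$, because $\sigma_k\le1$. Since $\gamma'<\gamma$, there is an $x_0>0$ such that

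$$e^{(\gamma'+\theta\rho)\sigma_k+\theta x_0}\le1+\theta\sigma_k\quad\text{for all }k.\tag{EC.3}$$

First suppose that $x\le x_0$. The variable $Z=F(u,w)-F(v,w)$ is nonnegative and vanishes when $J=X(v)\setminus X(u)$ is empty. When $k\in J$, it equals

$$Z_k=e^{\gamma'\sigma_k}F(u^{-k},w^{+k})-F(v^{+k},w^{+k}),$$

which is nonnegative and does not depend on $h_k$.

By (EC.1), the two steps of $u^{-k}\preceq v^{+k}\preceq w^{+k}$ have norms at most $x'=\rho\sigma_k+x$ and $y$. In particular, $\|w^{+k}-u^{-k}\|\le x'+y$. The induction hypothesis and (EC.3) give

$$\begin{aligned}
\mathbb EZ_k&=(e^{\gamma'\sigma_k}-1)\,\mathbb EF(u^{-k},w^{+k})+\mathbb E\big[F(u^{-k},w^{+k})-F(v^{+k},w^{+k})\big]\\
&\le(e^{\gamma'\sigma_k}-1)\,e^{\theta(x'+y)}+e^{\theta y}(e^{\theta x'}-1)\\
&=e^{\theta y}\big(e^{\gamma'\sigma_k+\theta x'}-1\big)\ \le\ e^{\theta y}\,\theta\sigma_k.
\end{aligned}$$

Lemma EC.1, with $I_k=\mathbb R$, now yields

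$$\mathbb EZ\le\sum_k\frac{c_k}{\sigma_k}\,e^{\theta y}\theta\sigma_k\le e^{\theta y}\theta x\le e^{\theta y}(e^{\theta x}-1).$$

For general $x$, choose an integer $n\ge x/x_0$ and put $u_r=u+(r/n)(v-u)\in\mathcal G(V)$. The two steps of $u_{r-1}\preceq u_r\preceq w$ have norms at most $x/n$ and $y+x-rx/n$. Apply the case just proved and sum over $r=1,\dots,n$. Both sides telescope to (EC.2). □

### Proof of Theorem 2

Fix $\eta>0$. For each integer $z$, let

$$J^z=\{i:z\eta<\ell_i<(z+1)\eta\}.$$

Almost surely, the Lagrangian maximizer is unique at every multiple of $\eta$. No cutoff is then such a multiple, so every block is contained in some $J^z$. Moreover, $J^z=X(v)\setminus X(u)$ for

$$u(S)=g(S)-(z+1)\eta|S|,\qquad v(S)=g(S)-z\eta|S|.$$

These functions lie in $\mathcal G(\mathcal N)$, with $c_k=\eta$ and $\|v-u\|=N\eta$.

Suppose $k\in J^z$. Adding $k$ to $X(u)$ is not profitable, and neither is removing it from $X(v)$. By (2),

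$$h_k\in I_k^z=[\,z\eta-b_k-d_k,\ (z+1)\eta-b_k\,].$$

Apply Lemma EC.1 with $Z=e^{\gamma\sigma(J^z)}$ and

$$Z_k=e^{\gamma\sigma_k}\exp\big(\gamma\,\sigma(X(v^{+k})\setminus X(u^{-k}))\big).$$

Proposition 1 and (EC.1) give

$$\mathbb EZ_k\le e^{(\gamma+\theta\rho)\sigma_k+\theta N\eta}\le e^{\theta N\eta}/\rho.$$

It remains to sum over $z$. For $y>0$, the set $\{p_k>y\}$ is an interval, say of length $L(y)$. It meets at most $(L(y)+d_k+2\eta)/\eta$ of the intervals $I_k^z$. Since $\int_0^\infty L(y)\,dy=1$,

$$\eta\sum_z\sup_{I_k^z}p_k\le\int_0^{1/\sigma_k}\big(L(y)+d_k+2\eta\big)\,dy\le1+\rho+\frac{2\eta}{\sigma_k}.$$

Consequently,

$$\mathbb E\sum_{z:\,J^z\ne\emptyset}e^{\gamma\sigma(J^z)}\le\frac{2N}{\rho}\Big(1+\frac{\eta}{\sigma_{\min}}\Big)e^{\theta N\eta}.\tag{EC.4}$$

The sum on the left is at least $\max_te^{\gamma\sigma(B_t)}$. Let $\eta\to0$ and apply Markov's inequality. □

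### Proof of Corollary 1

By Theorem 2, all blocks satisfy $\sigma(B_t)\le s$ with probability at least $1-1/N$. Assume this, and let $|Y_{t-1}|<K\le|Y_t|$.

Part (i): The prefix $Y_t$ has fewer than $K+s/\sigma_{\min}$ products. Since $\lambda_t\ge0$, it saves at least $U(K)$.

Part (ii): For $i\in B_t$, put $\mu_i=W(Y_{t-1}+i)-W(Y_{t-1})$. Adding the products of $B_t$ one at a time gives

$$\lambda_t|B_t|=W(Y_t)-W(Y_{t-1})\le\mu(B_t)+\sum_{\{i,j\}\subseteq B_t}A_{ij}\le\mu(B_t)+\frac{\rho s}{2}.$$

The set $S_K$ adds to $Y_{t-1}$ the $r=K-|Y_{t-1}|$ products with the largest $\mu_i$. By supermodularity,

$$W(S_K)\ge W(Y_{t-1})+\frac{r}{|B_t|}\,\mu(B_t)\ge U(K)-\frac{\rho s}{2}.\qquad\square$$

### Proof of Theorem 3

Put $\Gamma=U(K)-\mathrm{OPT}(K)$, and let $\nu$ be the number of sets with $R(S)\le\Gamma$. We work on the event that all blocks satisfy $\sigma(B_t)\le s$.

*Step 1: The work is bounded in terms of $\nu$.* By (4), an optimal set of size $K$ has $R(S)\le\Gamma$. The algorithm therefore lists at most $\nu+1$ sets.

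Best-bound branch-and-bound never branches at a node whose relaxation has value below $\mathrm{OPT}(K)$ (Dey et al. 2023, Lemma 1). At a node where it does branch, dualize the cardinality constraint with multiplier $\lambda=\lambda(K)$. The remaining constraints are bounds and differences of two variables, so they are totally unimodular. Some set $S$ consistent with the node therefore satisfies

$$W(S)+\lambda(K-|S|)\ge\mathrm{OPT}(K).$$

By (4), this set has $R(S)\le\Gamma$. Different nodes at the same depth admit no common set, and branching occurs at no more than $N$ depths. The tree thus has at most $2N\nu+1$ nodes.

*Step 2: A bound on $\nu$.* Use (EC.4) with $\eta=(\ln N)/N$. By Markov's inequality, with probability at least $1-1/N$, every $J^z$ has at most $C\ln N$ products, where $C=C(\rho,\alpha)$. On this event, for every $\lambda$ and every $x\ge\eta$,

$$\sum_ie^{-|\ell_i-\lambda|/x}\le C\ln N\Big(1+2\sum_{j\ge0}e^{-j\eta/x}\Big)\le C\ln N\Big(3+\frac{2x}{\eta}\Big)\le5CNx.$$

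It follows that

$$\nu\le e^{\Gamma/x}\sum_Se^{-R(S)/x}=e^{\Gamma/x}\prod_i\big(1+e^{-|\ell_i-\lambda|/x}\big)\le\exp\Big(\frac\Gamma x+5CNx\Big).$$

Taking $x=\eta+\sqrt{\Gamma/N}$ gives, for all $K$,

$$\ln\nu=O\big(\log N+\sqrt{N\Gamma}\big).\tag{EC.5}$$

Corollary 1 gives $\Gamma=O(\log N)$, which proves part (i).

*Step 3: The gap in part (ii).* Every block has at most $n_0=\lceil s/\alpha\rceil$ products. Put

$$n_1=\max\{2n_0,\,24\ln N\},\qquad\delta=n_1/(\alpha N).$$

Starting at the left end of $\Lambda$, place as many consecutive open intervals of length $\delta$ as fit. Each contains the values $h_i$ of at least $n_1$ stand-alone products in expectation, so there are at most $N$ intervals. By the Chernoff bound, each contains at least $n_0$ such values, except with probability $e^{-n_1/8}\le N^{-3}$. Assume that all of them do.

For large $N$, the length of $\Lambda$ is at least $4\delta$. If $\lambda=\lambda(K)=\lambda_t$ lies in $\Lambda$, one of the intervals is therefore contained in $(\lambda-2\delta,\lambda)$ or in $(\lambda,\lambda+2\delta)$. A stand-alone product has marginal value $h_i$ in every assortment, so $\ell_i=h_i$.

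- In the first case, the stand-alone products of that interval lie outside $Y_{t-1}$. Add $K-|Y_{t-1}|\le n_0$ of them to $Y_{t-1}$.
- In the second case, they lie in $Y_t$. Remove $|Y_t|-K\le n_0$ of them from $Y_t$.

Either construction gives a set of size $K$ that saves at least $U(K)-2\delta n_0$. Hence $\Gamma=O(\log^2N/N)$, and (EC.5) gives $\nu=N^{O(1)}$. □

### Proof of Theorem 4

*Upper bound.* The case $K=N$ is trivial, so let $K<N$. Add the products in decreasing order of $\omega_i$, and let $\mu_i$ be the increase in $W$ when product $i$ is added. By (2), $\omega_i-d_i\le\mu_i\le\omega_i$. By supermodularity, $W(S)\le\mu(S)$ for all $S$, with equality for $M_K$.

Let $\tau$ be the $(K+1)$st largest $\omega_i$. For $|S|=K$,

$$W(S)-W(M_K)\le\sum_{i\in S\setminus M_K}(\mu_i-\tau)+\sum_{i\in M_K\setminus S}(\tau-\mu_i)\le\sum_{i\in M_K}(\tau+d_i-\omega_i)^+.$$

Let $\tau_i$ be the $K$th largest of $(\omega_j)_{j\ne i}$. It is independent of $h_i$. For $i\in M_K$, we have $\omega_i\ge\tau_i=\tau$. The expected loss is therefore at most

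$$\sum_i\mathbb E\big[(\tau_i+d_i-\omega_i)^+\,\mathbb I(\omega_i\ge\tau_i)\big]\le\sum_i\frac1{\sigma_i}\int_0^{d_i}(d_i-x)\,dx=\sum_i\frac{d_i^2}{2\sigma_i}.$$

The second inequality of the theorem follows from (2). The third holds because a nonnegative variable with density at most $1/\sigma_i$ has mean at least $\sigma_i/2$.

*Lower bound.* Take three groups of $n=N/3$ products. In the first two, $h_i$ is uniform on $[3,4]$. In the third, it is uniform on $[0,1]$. Match the first group with the third, and let each matched pair be ordered at rate $\rho$. Let $K=n$.

MCI stocks nothing from the third group, so it fills no pair. By the law of large numbers, it stocks fractions $(1+\rho)/2+o(1)$ and $(1-\rho)/2+o(1)$ of the first two groups, with probability tending to one. Its saving is then

$$n\Big(4-\frac{1+\rho^2}{4}\Big)+o(n).$$

Stocking the better half of each of these two groups saves $n(4-1/4)+o(n)$. The loss is always nonnegative, so its expectation is at least $\rho^2n/4-o(n)=(\rho^2/12-o(1))N$. □
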